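\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tp}{^\mathsf{T}}
\newcommand{\T}{\mathrm{T}}

\title{\LARGE \bf A Short Proof for the Symmetry-Preserving\\ Reduced-Order Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the two theorems of Hopwood and Woolsey on symmetry-preserving reduced-order observers. The setting is theirs: the dynamics are invariant under a Lie group that acts linearly on the unmeasured state and has a moving frame depending only on the measured state. The observer is viewed as a copy of the unmeasured dynamics in an equivariant coordinate, so its invariance follows from the chain rule. The error equation is then an identity between invariants. It needs to be checked only where the frame is the identity, and there it is the product rule. As in the original, convergence is measured in the invariant error and follows from uniform asymptotic stability of this equation. The Euclidean error also converges if the inverse frame stays bounded, a condition that cannot be omitted in general.
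\end{abstract}

\section{INTRODUCTION}

When part of a system's state is measured accurately, an observer has only the remainder to reconstruct. For linear systems, Luenberger's reduced-order observer~\cite{luenberger} subtracts a linear function of the measurement from the unmeasured state and simulates the equation obeyed by the difference. Immersion and invariance observers~\cite[Ch.~5]{astolfi} carry this idea to nonlinear systems by making a zero-error manifold invariant and attractive. The view of a reduced-order observer as a copy of the dynamics in well-chosen coordinates is explicit in Sanfelice and Praly~\cite{sanfelice}, and Yi et~al.~\cite{yi} relate such coordinate changes to immersion and invariance.

Symmetry helps in choosing coordinates for an observer and its error. Aghannan and Rouchon~\cite{aghannan} gave a coordinate-free observer for a class of Lagrangian systems. Bonnabel et~al.~\cite{bonnabel} used a moving frame to construct full-order observers for systems invariant under a Lie group. They also showed that their invariant error obeys an equation involving only invariants.

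Hopwood and Woolsey~\cite{hopwood} joined these two lines of work. For a linear action on the unmeasured state and a moving frame on the measured state, they construct an invariant reduced-order pre-observer (their Theorem~1). They then derive an explicit error system whose uniform asymptotic stability makes it an observer (their Theorem~2). Their proof establishes transformation laws for the tangent maps of the observer map and of the frame, in two lemmas. It then moves the group action through the estimate dynamics, and again through the error dynamics, one term at a time. We are not aware of a different proof.

In this paper, we prove both theorems under the same hypotheses, without those transformation laws and without either term-by-term calculation. Two observations replace them. First, the observer is the plant's own equation for an equivariant coordinate, so the plant and observer together form an invariant system. Second, the error equation of that system can be read off at a point where the frame is the identity, and at such a point there is nothing to transform. The ingredients are classical. The copy viewpoint is that of~\cite{luenberger,sanfelice}. The closest earlier argument is the proof of~\cite[Theorem~3]{bonnabel}, which uses the fact that an invariant error has an invariant derivative. Evaluation on a cross-section is standard for moving frames~\cite[Ch.~8]{olver} and in the method of slices~\cite{froehlich}. Our contribution is to combine them into a short proof of the results of~\cite{hopwood}.

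Section~\ref{sec:preliminaries} fixes notation and records the one fact from calculus that we need. Sections~\ref{sec:pre-observer} and~\ref{sec:observer} prove the pre-observer and observer theorems. Section~\ref{sec:example} applies the argument to a rigid body, and Section~\ref{sec:conclusions} concludes.

\section{PRELIMINARIES}\label{sec:preliminaries}

\subsection{Transformation Groups and Invariant Dynamics}

Let $G$ be a Lie group with identity $e$. We write every left action of $G$ by juxtaposition. Actions on manifolds are smooth, and $g\in G$ acts on tangent vectors by the tangent map of $p\mapsto gp$. For a linear action on $\mathbb{R}^n$, points and velocities are therefore multiplied by the same matrix. On a product, $G$ acts on each factor.

A map $k$ is \emph{equivariant} if $k(gp)=gk(p)$. It is \emph{invariant} if $k(gp)=k(p)$, which is equivariance for the trivial action on the target. A system $\dot p=V(p,u)$ on a manifold $\mathcal{M}$, with input in a set on which $G$ acts, is \emph{$G$-invariant} if $V(gp,gu)=gV(p,u)$. The derivative of a smooth map $k$ on $\mathcal{M}$ along this system is the function
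\begin{equation*}
	\dot k(p,u)=\T_pk\big(V(p,u)\big)
\end{equation*}
where $\T_pk$ is the tangent map of $k$ at $p$.

\begin{lemma}\label{lem:chain}
	Along a $G$-invariant system, the derivative of a smooth equivariant map is equivariant. In particular, the derivative of a smooth invariant is invariant.
\end{lemma}
\begin{proof}
	Differentiating $k(gp)=gk(p)$ in the direction $V(p,u)$ gives $\T_{gp}k\big(gV(p,u)\big)=g\dot k(p,u)$. The left side is $\dot k(gp,gu)$.
\end{proof}

\subsection{The Moving Frame}

A \emph{moving frame} on a manifold $\mathcal{Y}$ is a smooth map $\gamma:\mathcal{Y}\to G$ such that
\begin{equation}\label{eq:frame}
	\gamma(gy)=\gamma(y)g^{-1}
\end{equation}
If $p$ lies in any set on which $G$ acts, then $\gamma(gy)gp=\gamma(y)p$, so $\gamma(y)p$ is an invariant of the pair $(y,p)$. Taking $g=\gamma(y)$ in~\eqref{eq:frame} gives $\gamma(\gamma(y)y)=e$, so every orbit meets the \emph{cross-section} $\{\gamma=e\}$.

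\section{INVARIANT PRE-OBSERVER}\label{sec:pre-observer}

The plant is
\begin{equation}\label{eq:plant}
	\dot x=f(x,y,u),\qquad \dot y=h(x,y,u)
\end{equation}
The unmeasured state $x$ lies in an open set $\mathcal{X}\subseteq\mathbb{R}^n$ containing the origin, the measured state $y$ lies in a manifold $\mathcal{Y}$, and the known input $u$ lies in a set $\mathcal{U}$. As is tacit in~\cite{hopwood}, the dynamics and input signals are regular enough that initial value problems have unique solutions.

\begin{assumption}\label{ass:symmetry}
	The group $G$ acts on $\mathcal{X}$, $\mathcal{Y}$, and $\mathcal{U}$, the plant~\eqref{eq:plant} is $G$-invariant, and the action on $\mathcal{X}$ is the restriction of a linear action on $\mathbb{R}^n$. There is a moving frame $\gamma:\mathcal{Y}\to G$.
\end{assumption}

The actions $gx$, $gy$, and $gu$ are written $\varphi_g(x)$, $\varrho_g(y)$, and $\psi_g(u)$ in~\cite{hopwood}. The frame provides the invariants
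\begin{equation*}
	X=\gamma(y)x,\qquad Y=\gamma(y)y,\qquad U=\gamma(y)u
\end{equation*}

\begin{definition}[from \cite{hopwood}]\label{def:observer}
	Let $\beta:\mathcal{Y}\to\mathcal{X}$ be smooth. The system
	\begin{equation}\label{eq:observer}
		\dot z=\alpha(z,y,u),\qquad \hat x=z+\beta(y)
	\end{equation}
	is a \emph{$G$-invariant reduced-order pre-observer} if two conditions hold.
	\begin{enumerate}
		\item[(i)] The right side of the estimate dynamics
		\begin{equation}\label{eq:estimate}
			\dot{\hat x}=\alpha(\hat x-\beta(y),y,u)+\T_y\beta\big(h(x,y,u)\big)
		\end{equation}
		is an equivariant function of $(\hat x,x,y,u)$.
		\item[(ii)] The manifold $\mathcal{Z}=\{(z,x,y)~|~z=x-\beta(y)\}$ is positively invariant.
	\end{enumerate}
	It is a \emph{$G$-invariant observer} if $\mathcal{Z}$ is also asymptotically attractive, in the sense recalled in Section~\ref{sec:observer}.
\end{definition}

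We call~\eqref{eq:plant} and~\eqref{eq:observer} together the \emph{coupled system}. Its state $(z,x,y)$ ranges over the open set on which $x$ and $\hat x$ belong to $\mathcal{X}$. Requiring $z\in\mathcal{X}$ as well only restricts the identities below to a smaller invariant open set.

\begin{theorem}[{\cite[Theorem~1]{hopwood}}]\label{thm:pre-observer}
	Let Assumption~\ref{ass:symmetry} hold, let $\ell:\mathcal{Y}\to\mathcal{X}$ be smooth, and set
	\begin{align}
		\beta(y)&=\gamma(y)^{-1}\ell(Y) \label{eq:beta}\\
		\alpha(z,y,u)&=f(\hat x,y,u)-\T_y\beta\big(h(\hat x,y,u)\big) \label{eq:alpha}
	\end{align}
	where $\hat x=z+\beta(y)$. Then~\eqref{eq:observer} is a $G$-invariant reduced-order pre-observer, and the coupled system is $G$-invariant.
\end{theorem}
\begin{proof}
	Since $Y$ is invariant, \eqref{eq:frame} gives $\beta(gy)=g\gamma(y)^{-1}\ell(Y)=g\beta(y)$. By linearity, $\hat x=z+\beta(y)$ and
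	\begin{equation*}
		w=x-\beta(y)
	\end{equation*}
	are equivariant. Use $(w,y)$ as coordinates for the plant. Definition~\eqref{eq:alpha} says exactly that
	\begin{equation}\label{eq:copy}
		\dot w=\alpha(w,y,u)
	\end{equation}
	Thus $z$ and $w$ solve the same differential equation, and by uniqueness $\mathcal{Z}=\{z=w\}$ is positively invariant. Lemma~\ref{lem:chain}, applied to $w$, shows that $\alpha$ is equivariant, so the coupled system is $G$-invariant. Applied to $\hat x$ along the coupled system, it shows that~\eqref{eq:estimate} is equivariant.
\end{proof}

\section{INVARIANT OBSERVER}\label{sec:observer}

The invariant error of~\cite{hopwood} is $\eta=\gamma(y)z+\ell(Y)-X$. By linearity,
\begin{equation}\label{eq:eta}
	\eta=\gamma(y)(z-w)=\gamma(y)(\hat x-x)
\end{equation}
so $\eta$ vanishes exactly on $\mathcal{Z}$. As in~\cite{hopwood}, attraction to $\mathcal{Z}$ is measured by this error. That is, $\mathcal{Z}$ is \emph{asymptotically attractive} if, along each plant trajectory defined on $[t_0,\infty)$, we have $\eta(t)\to0$ whenever $\eta(t_0)$ is small enough. The attraction is \emph{global} if no smallness is needed.

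Let $\lambda(y;\xi)=\gamma(y)\xi$, and write $\T_{(y;\xi)}\lambda$ for its tangent map with respect to $y$, with $\xi\in\mathbb{R}^n$ held fixed.

\begin{theorem}[{\cite[Theorem~2]{hopwood}}]\label{thm:observer}
	Under the hypotheses of Theorem~\ref{thm:pre-observer}, the error obeys
	\begin{equation}\label{eq:error}
	\begin{aligned}
		\dot\eta={}&f(X+\eta,Y,U)-f(X,Y,U)\\
		&-\T_Y\beta\big(h(X+\eta,Y,U)-h(X,Y,U)\big)\\
		&+\T_{(Y;\eta)}\lambda\big(h(X,Y,U)\big)
	\end{aligned}
	\end{equation}
	If $\eta=0$ is asymptotically stable for~\eqref{eq:error}, uniformly in $X$, $Y$, and $U$, then~\eqref{eq:observer} is a $G$-invariant observer. The attraction is global if the stability is global.
\end{theorem}
\begin{proof}
	Regard both sides of~\eqref{eq:error} as functions of $(z,x,y,u)$. The right side is invariant because $\eta$, $X$, $Y$, and $U$ are. The left side is invariant by Lemma~\ref{lem:chain}, applied to $\eta$ along the coupled system. Every orbit contains a point with $\gamma(y)=e$, so it suffices to check~\eqref{eq:error} at such a point.

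	There, $(X,Y,U)=(x,y,u)$ and $z-w=\hat x-x=\eta$. The product rule for $\eta=\gamma(y)(z-w)$ gives
	\begin{equation*}
		\dot\eta=\dot z-\dot w+\T_{(y;\eta)}\lambda\big(h(x,y,u)\big)
	\end{equation*}
	By~\eqref{eq:alpha} and~\eqref{eq:copy}, $\dot z$ and $\dot w$ are the values of $f-\T_y\beta(h)$ at $(x+\eta,y,u)$ and $(x,y,u)$. This is~\eqref{eq:error}.

	Along a plant trajectory, $z\mapsto\eta$ is an invertible affine change of variables. It therefore matches the solutions of~\eqref{eq:observer} with those of~\eqref{eq:error}, and the stability hypothesis gives $\eta(t)\to0$ for all initial errors in the region of attraction.
\end{proof}

The proof compares two functions at a single point of each orbit. It does not ask trajectories to stay on the cross-section, and the last term of~\eqref{eq:error} accounts for their motion across it. Both theorems are now proved; the following remarks concern their scope.

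\begin{remark}\label{rem:euclidean}
	By~\eqref{eq:eta}, $|\hat x-x|\le\|\gamma(y)^{-1}\|\,|\eta|$, where the norm is the operator norm on $\mathbb{R}^n$. Hence $\eta\to0$ implies $\hat x-x\to0$ if $\|\gamma(y(t))^{-1}\|$ is bounded, as it is for every compact $G$. Without some such condition, the Euclidean conclusion is false. Let the positive reals act by scaling on $x\in\mathbb{R}$ and $y>0$, and take
	\begin{equation*}
		\dot x=x,\qquad \dot y=2y,\qquad \gamma(y)=1/y,\qquad \ell=0
	\end{equation*}
	Then $\hat x=z$ and $\dot z=z$. The error $\eta=(z-x)/y$ satisfies $\dot\eta=-\eta$, whereas a nonzero $\hat x-x$ grows exponentially. For general $G$, the attraction in Theorem~\ref{thm:observer} must therefore be read in terms of $\eta$.
\end{remark}

\begin{remark}\label{rem:nonlinear}
	When $\mathcal{X}=\mathbb{R}^n$, the same proofs cover nonlinear smooth actions, for a modified observer. Keep the rest of Assumption~\ref{ass:symmetry} and define
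	\begin{align*}
		w(x,y)&=\gamma(y)^{-1}\big(\gamma(y)x-\ell(Y)\big)\\
		\hat x(z,y)&=\gamma(y)^{-1}\big(\gamma(y)z+\ell(Y)\big)\\
		\alpha(z,y,u)&=\dot w\big(\hat x(z,y),y,u\big)
	\end{align*}
	For a linear action these are the previous maps. In general, $w$ and $\hat x$ are equivariant by~\eqref{eq:frame} and are mutually inverse for fixed $y$, so~\eqref{eq:copy} holds. As before, $\{z=w\}$ is positively invariant, and the coupled system and estimate dynamics are $G$-invariant. The error $\eta=\lambda(y;z)-\lambda(y;w)$ is invariant. On the cross-section, $\lambda(y;\cdot)$ is the identity, $w$ equals $W=X-\ell(Y)$, and $z=W+\eta$. Differentiating there gives
	\begin{multline*}
		\dot\eta=\alpha(W+\eta,Y,U)-\alpha(W,Y,U)\\
		+\big(\T_{(Y;W+\eta)}\lambda-\T_{(Y;W)}\lambda\big)\big(h(X,Y,U)\big)
	\end{multline*}
	By invariance, this holds everywhere and takes the place of~\eqref{eq:error}.
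\end{remark}

\section{EXAMPLE: RIGID-BODY VELOCITY OBSERVER}\label{sec:example}

The argument is also a way to compute, as the example of~\cite{hopwood} shows. A rigid body has unmeasured body velocity $x=v$, measured position and attitude $y=(q,R)$, and known angular velocity and specific force $u=(\omega,a)$. With gravity vector $\mathsf{g}$ and $S(\omega)\xi=\omega\times\xi$, its motion obeys
\begin{equation*}
	\dot v=v\times\omega+R\tp\mathsf{g}+a,\quad \dot q=Rv,\quad \dot R=RS(\omega)
\end{equation*}
These equations are unchanged when $Q\in\mathsf{SO}(3)$ sends $(v,q,R,\omega,a)$ to $(Qv,q,RQ\tp,Q\omega,Qa)$, and $\gamma(y)=R$ is a moving frame. For a constant matrix $L$, the choice $\ell(y)=Lq$ gives $w=v-R\tp Lq$. Differentiating $w$ and copying the result yields the observer
\begin{align*}
	\dot z&=z\times\omega+R\tp\mathsf{g}+a-R\tp L(Rz+Lq)\\
	\hat v&=z+R\tp Lq
\end{align*}
Where $R$ is the identity, $\dot z-\dot w=\eta\times\omega-L\eta$, and the frame contributes $\dot R\eta=\omega\times\eta$. The cross products cancel, so
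\begin{equation*}
	\dot\eta=-L\eta
\end{equation*}
on the cross-section and hence everywhere. Since $|\hat v-v|=|\eta|$, we recover the conclusion of~\cite{hopwood} that the velocity estimate converges globally and exponentially when $-L$ is Hurwitz.

\section{CONCLUSIONS}\label{sec:conclusions}

The two theorems of Hopwood and Woolsey have been proved from the chain rule, the product rule, and uniqueness of solutions. The pre-observer is invariant because it copies the equation of an equivariant coordinate. Its error system is found by differentiating once at a point where the frame is the identity. Stability of that system gives convergence of the invariant error, and of the Euclidean error when the inverse frame is bounded. Finding a map $\ell$ that provides this stability remains a design problem for each application.

\begin{thebibliography}{9}

\bibitem{luenberger}
D.~G. Luenberger, ``An introduction to observers,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~6, pp.~596--602, 1971.

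\bibitem{astolfi}
A.~Astolfi, D.~Karagiannis, and R.~Ortega, \emph{Nonlinear and Adaptive Control with Applications}. Springer, 2008.

\bibitem{sanfelice}
R.~G. Sanfelice and L.~Praly, ``Convergence of nonlinear observers on $\mathbb{R}^n$ with a Riemannian metric (Part~II),'' arXiv:1606.05834, 2016.

\bibitem{yi}
B.~Yi, R.~Wang, and I.~R. Manchester, ``Reduced-order nonlinear observers via contraction analysis and convex optimization,'' arXiv:2012.06158, 2020.

\bibitem{aghannan}
N.~Aghannan and P.~Rouchon, ``An intrinsic observer for a class of Lagrangian systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~6, pp.~936--945, 2003.

\bibitem{bonnabel}
S.~Bonnabel, P.~Martin, and P.~Rouchon, ``Symmetry-preserving observers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~11, pp.~2514--2526, 2008.

\bibitem{hopwood}
J.~W. Hopwood and C.~A. Woolsey, ``A symmetry-preserving reduced-order observer,'' arXiv:2411.07998, 2024.

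\bibitem{olver}
P.~J. Olver, \emph{Classical Invariant Theory}. Cambridge University Press, 1999.

\bibitem{froehlich}
S.~Froehlich and P.~Cvitanovi\'c, ``Reduction of continuous symmetries of chaotic flows by the method of slices,'' arXiv:1101.3037, 2011.

\end{thebibliography}

\end{document}
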